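# Limits of the necessary optimality conditions for mixed state and control constraints with pseudo-Lipschitz velocity sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ye stated a maximum principle for mixed state and control constraints in which, apart from calmness, regularity is required only of the set of velocities. We show that this statement is false, even with linear dynamics and a polyhedral mixed constraint. We then determine how much of it can be kept for Mayer problems with closed velocity sets and dynamics differentiable along the optimal process. Let the endpoint set be the product of a fixed finite union of convex polyhedra $C$ and a convex polyhedron. A nonzero multiplier exists in every such problem if and only if certain projections of the local cones of $C$ are not stably null-homotopic. This holds for every such $C$ in dimension at most four and fails for an explicit cone in dimension five. For convex endpoint sets we recover the full conclusion, including pointwise nontriviality.

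**Key Words.** optimal control, mixed constraint, differential inclusion, calmness, limiting normal cone, counterexample.

**AMS subject classification:** 49K15, 49K21, 49J53

## 1 Introduction

A maximum principle with an absolutely continuous adjoint arc needs some regularity of the mixed constraint. Clarke and de Pinho [5], building on [4], impose a bounded slope condition on the feasible state-control pairs. Li and Ye [13, 14] use calmness together with their weak basic constraint qualification (WBCQ). A recent asymptotic qualification is given in [15], and nonregular constraints are studied in [1, 7].

In [13] the WBCQ serves to make the set of feasible velocities pseudo-Lipschitz in the state. The most general result there, [13, Theorem 4.1], drops the WBCQ and assumes this property of the velocities directly. This is a substantial relaxation, since the controls near the optimal one may then become infeasible as soon as the state moves. The proof takes normals at points $(x_i,\phi(t,x_i,u_i))$ tending to $(x_*(t),\dot x_*(t))$, and passes to the limit as though $u_i\to u_*(t)$. The hypotheses do not give this convergence.

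Our purpose is to find out how far the relaxation is possible. We give an autonomous counterexample to [13, Theorem 4.1] and show that the obstruction lies in the topology of the endpoint set. For polyhedral endpoint sets, that is, finite unions of convex polyhedra, we obtain an exact criterion for the existence of a nonzero multiplier. The criterion can first fail when the nonconvex factor of the endpoint set lies in $\mathbb R^5$. Whenever it fails, there is a problem with one scalar mixed equality constraint, measurable in time, whose only multiplier is zero. For convex endpoint sets we prove the conclusion of [13, Theorem 4.1] in full. Our positive results assume closed velocity sets and dynamics that are differentiable along the optimal process. The cost and the mixed constraint may be nonsmooth.

The closest earlier negative results known to us are those of Bressan [2] and Sussmann [18]. Bressan constructed two closed sets in $\mathbb R^4$ that meet only at the origin, although a Clarke cone to one is strongly transversal to a Boltyanskii cone to the other. Sussmann deduced that maximum principles covering non-Lipschitz vector fields can fail with the Clarke or limiting normal cone. Our counterexamples rest on the same conflict between metric and topological transversality. Here, however, the dynamics are Lipschitz and the target is polyhedral, and the Clarke cone version remains true (Corollary 4.1). Our five-dimensional cone uses a circle with a moving gap, a classical device for set-valued maps without fixed points [17]. The positive results draw on the convex linearization of inclusions in Frankowska [8] and on continuous selections [3, 6, 9]. Related maximum principles for Lipschitz selections go back to [12].

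Section 2 introduces the topological criterion and proves an intersection result. Section 3 treats differential inclusions. Section 4 applies this to geometric constraints and contains the autonomous counterexample. Section 5 proves that the criterion is necessary, and Section 6 concludes.

## 2 Preliminaries and preliminary results

As in [13], $N^L,\partial^L$ denote the limiting normal cone and subdifferential, and $N^C,\partial^C$ those of Clarke; see [16]. We write $B$ for open balls and $d(v,A)$ for the distance from $v$ to $A$. Given finitely many vectors $e_i$, we denote by $\Sigma$ the unit simplex of weights $\theta=(\theta_i)$ and put $e_\theta=\sum_i\theta_ie_i$.

If $C$ is polyhedral and $c\in C$, then $C-c$ agrees near the origin with a polyhedral cone $T$, the *local cone* of $C$ at $c$. Local cones of $T$ are again local cones of $C$, and
$$N^L_T(z)\subset N^L_T(0)=N^L_C(c)\qquad\forall z\in T.$$

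**Definition 2.1.** Let $T$ be a polyhedral cone in a Euclidean space $X$. A linear map $\pi:X\to\mathbb R^a$ is a *regular projection* of $T$ if
$$T\cap\ker\pi=\{0\},\qquad \pi^T\mu\in N_T^L(0)\Longrightarrow\mu=0. \tag{2.1}$$
It is *inessential* if, for some $l\ge0$, there is a continuous map $h:T\times\mathbb R^l\to\mathbb R^{a+l}$ without zeros such that $h(z,\xi)-(\pi z,\xi)$ is bounded. A polyhedral set is *essential* if none of its local cones has an inessential regular projection.

These notions are invariant under affine isomorphisms. In topological terms, $\pi$ is inessential when $z\mapsto\pi z/|\pi z|$, defined on the unit vectors of $T$, becomes null-homotopic after finitely many suspensions. Indeed, a null-homotopy redefines $(\pi z,\xi)$ without zeros inside the unit ball, and the restriction of $h$ to a large ball gives the converse.

A regular projection is onto, so we may take $X=\mathbb R^a\times\mathbb R^b$ and $\pi(y,w)=y$. Then $T$ is the graph of a map $G:\mathbb R^a\rightrightarrows\mathbb R^b$. By the Mordukhovich criterion [16, Theorem 9.40], the second condition in (2.1) says that $G$ is pseudo-Lipschitz around the origin. By homogeneity, (2.1) is therefore equivalent to
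$$G(0)=\{0\},\qquad G(y)\subset G(y')+k_G|y-y'|\bar B\quad\forall y,y' \tag{2.2}$$
for some $k_G$. In particular the values of $G$ are nonempty and compact.

**Proposition 2.1.** *Every polyhedral subset of $\mathbb R^q$ with $q\le4$ is essential.*

**Proof.** Let $\pi$ be a regular projection of a local cone $T$, and let $h$ be a continuous bounded perturbation of $(\pi z,\xi)$. We must find a zero of $h$.

If $a\le1$ or $b\le1$, there is a continuous $\sigma:\mathbb R^a\to T$ with $\pi\sigma(y)=y$. This is trivial if $ab=0$. For $a=1$ use two rays of $T$, and for $b=1$ use $\max G(y)$. Then $h(\sigma(y),\xi)$ is a bounded perturbation of the identity, and has a zero by Brouwer's theorem.

The remaining case is $a=b=2$. A Lipschitz compact-valued map on an interval has a continuous selection [10]. Take such a selection $w(\vartheta)\in G(\cos\vartheta,\sin\vartheta)$ on a long interval. Since $G(1,0)$ has finitely many convex pieces, two of the points $w(2\pi i)$, $i=0,1,\dots$, lie in the same piece. Joining them by a segment gives a loop $\gamma:S^1\to T$ whose projection lies in the unit circle and has winding number $j\ge1$. Extend $\gamma$ to a positively homogeneous map $\sigma:\mathbb R^2\to T$. The map $(\pi\sigma(y),\xi)$ preserves norms and has degree $j$. Hence its bounded perturbation $h(\sigma(y),\xi)$ has a zero. ∎

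**Example 2.1.** For $r\in\mathbb R$, let $\kappa_r$ be the nearest point map of $\mathbb R^2$ onto the square $[-|r|,|r|]^2$. For $v\in\mathbb R^2$ put
$$\gamma(r,v)=\min\{|r|,(|v|_\infty-|r|)^+\},$$
$$G(r,v)=\{w\in\mathbb R^2:\ |w|_\infty=|r|,\ |w-\kappa_r(v)|_1\ge\gamma(r,v)\}.$$
The graph $C_5\subset\mathbb R^5$ of $G$ is a polyhedral cone. We show that it is not essential.

On the boundary of the square, the $\ell^1$ distance equals arc length whenever it is less than $2|r|$. If $\gamma(r,v)>0$, then $\kappa_r(v)$ lies on this boundary. So $G(r,v)$ is the boundary with an open arc of half-length $\gamma(r,v)$ removed.

Let $w\in G(r,v)$, and let $(r',v')$ be at distance $\delta$ from $(r,v)$. Choose $w'$ with $|w'|_\infty=|r'|$ and $|w'-w|_\infty\le\delta$. Since $\kappa$ and $\gamma$ are Lipschitz in $(r,v)$, there is an absolute constant $c$ with
$$|w'-\kappa_{r'}(v')|_1\ge\gamma(r',v')-c\delta .$$
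If $w'$ lies in the removed arc, sliding it along the boundary by at most $c\delta$ brings it into $G(r',v')$. Thus (2.2) holds, and $\pi(r,v,w)=(r,v)$ is a regular projection.

Next we have
$$(r,2\kappa_r(w),w)\notin C_5\qquad\forall r\ne0,\ w\in\mathbb R^2. \tag{2.3}$$
Indeed, if $|w|_\infty=|r|$, then $\kappa_r(w)=w$ and $\gamma(r,2w)=|r|$, whereas $|w-\kappa_r(2w)|_1\le|r|/2$. Consequently $h(r,v,w)=(r-1,\,v-2\kappa_1(w))$ has no zero on $C_5$, and $\pi$ is inessential.

**Proposition 2.2.** *Let $C$ be polyhedral.*

*(a) If $C$ is essential and $D$ is a convex polyhedron, then $C\times D$ is essential.*

*(b) If $C\times\mathbb R$ is essential, so is $C$.*

**Proof.** (a) Let $\pi$ be a regular projection of a local cone $T_1\times T_2$, where $T_2$ is convex. By (2.2), $\pi$ maps this cone onto $\mathbb R^a$. Given $y\in T_2$, choose $(z,y')\in T_1\times T_2$ with $\pi(z,y')=-\pi(0,y)$. Then $(z,y+y')=0$ by (2.1), so $-y\in T_2$. Hence $T_2$ is a subspace, and $\pi$ is injective on $\{0\}\times T_2$.

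In suitable coordinates, $\pi(z,y)=(\pi_1z,\pi_2z+y)$ for $y\in T_2$. Applying (2.1) to the points $(z,-\pi_2z)$ and the multipliers $(\mu,0)$ shows that $\pi_1$ is a regular projection of $T_1$. If $h$ made $\pi$ inessential, then $h(z,y-\pi_2z,\xi)$ would make $\pi_1$ inessential.

(b) If $\pi$ is an inessential regular projection of $T$, then $\pi\times\mathrm{id}$ is one of $T\times\mathbb R$. ∎

Essential sets enter the optimality conditions through the next result. It allows a general convex set $P$ because the cone of adjoint endpoints in Section 3 need not be closed.

**Proposition 2.3.** *Let $T\subset X$ be an essential polyhedral cone. Let $P\subset X$ be convex, with $0\in P$ and*
$$\inf_{e\in P}\langle\nu,e\rangle=-\infty\qquad\forall\nu\in N_T^L(0)\setminus\{0\}. \tag{2.4}$$
*For each $\rho>0$ there are finitely many $e_i\in P$ such that every continuous $\Psi:\Sigma\to X$ with $|\Psi(\theta)-e_\theta|\le\rho$ takes a value in $T$.*

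**Proof.** We use induction on $\dim X$, the case of dimension zero being trivial. We may assume that $P$ is closed: apply the result to $\bar P$ and $\rho+1$, and move each $e_i$ into $P$ by at most $1$. Let $K$ be the recession cone of $P$.

*Case 1: there is a nonzero $z\in T\cap K$.* The local cone of $T$ at $z$ is $T'+\mathbb Rz$ with $T'\subset z^\perp$. By Proposition 2.2(b), $T'$ is essential, and its normals in $z^\perp$ belong to $N_T^L(0)$. Apply the induction hypothesis to $T'$ and the orthogonal projection of $P$ onto $z^\perp$, and lift the resulting points to $e_i\in P$.

For large $s$, the points $e_i+sz\in P$ have the required property. Indeed, if $|\Psi(\theta)-e_\theta-sz|\le\rho$ on $\Sigma$, then $\Psi(\theta)-sz\in T'+\mathbb Rz$ for some $\theta$. This vector has norm at most $\rho+\max|e_i|$. On the ball of that radius, $T-sz$ agrees with $T'+\mathbb Rz$ once $s$ is large.

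*Case 2: $T\cap K=\{0\}$.* Then $T\cap P$ is bounded. Also, for every $x\in X$, the norm of $\nu=e+x-z$ attains its minimum over $(e,z)\in P\times T$. At a minimum, $\nu\in N_T^L(z)$ and $\langle\nu,e'-e\rangle\ge0$ for all $e'\in P$. So $\nu=0$ by (2.4), and every translate of $P$ meets $T$.

For $x\in K$, choose $e^j\in P$ with $e^j+jx\in T$. These sums lie in the bounded set $T\cap P$, so $e^j/j\to-x$ and $-x\in K$. Thus $K$ is a subspace, and $P$ is the sum of $K$ and a bounded set. By (2.4), the orthogonal projection $\pi$ onto $K^\perp$ is a regular projection of $T$.

Let the $e_i$ be the vertices of a simplex $\Delta\subset K$ containing the bounded set $\{\xi\in K:d(\xi,T)\le\rho\}$, and identify $\Sigma$ with $\Delta$. Suppose $\Psi$ misses $T$. Extend $\Psi-\mathrm{id}$ to $K$ by composing it with the nearest point map onto $\Delta$. The extended $\Psi$ still misses $T$. Hence
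$$h(z,\xi)=z-\Psi(z-\pi z-\xi),\qquad (z,\xi)\in T\times K,$$
has no zero and stays within $\rho$ of $\pi z+\xi$. This is impossible, since $T$ is essential. ∎

## 3 Optimal differential inclusion problem

Consider
$$(P_I)\qquad\min f([x])\quad\text{s.t.}\quad\dot x(t)\in\Gamma_t(x(t))\ \text{ a.e. }t\in[0,1],\quad[x]\in E,$$
where $[x]=(x(0),x(1))$. Here $f$ is locally Lipschitz, $E\subset\mathbb R^{2n}$ is closed, and $t\mapsto\Gamma_t(x(t))$ is measurable for every continuous $x$.

Let $x_*$ be a $W^{1,1}$ local minimum of radius $R(\cdot)$. This means that it is optimal among the feasible arcs that are close to it in $W^{1,1}$ and satisfy $|\dot x-\dot x_*|\le R$ a.e. We assume:

**(H1)** $\Gamma_t$ has closed values. There are $\varepsilon,\delta,k_0>0$ and an integrable $k\ge k_0$ such that, for a.e. $t$, we have $R(t)\ge\delta k(t)$ and
$$\Gamma_t(x)\cap\bar B(\dot x_*(t),R(t))\subset\Gamma_t(x')+k(t)|x-x'|\bar B\qquad\forall x,x'\in B(x_*(t),\varepsilon).$$

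After a translation we take $x_*\equiv0$. We put $\Lambda=\exp\|k\|_1$.

**Definition 3.1.** A *majorant* is a function $\ell_t(\xi,\eta)$, measurable in $t$ and sublinear in $(\xi,\eta)$, such that for a.e. $t$ and all $\xi,\eta\in\mathbb R^n$,
$$\limsup_{\tau\downarrow0}\tau^{-1}d(\tau\eta,\Gamma_t(\tau\xi))\le\ell_t(\xi,\eta)\le k(t)|\xi|+|\eta|. \tag{3.1}$$
An arc $p$ is *adjoint* for $\ell$ if, for some $M>0$ and a.e. $t$,
$$(\dot p(t),p(t))\in M\,\partial\ell_t(0,0),\qquad\langle p(t),v\rangle\le0\quad\forall v\in\Gamma_t(0)\cap B(0,R(t)). \tag{3.2}$$

Let $\mathcal W$ be the convex cone generated by the bounded measurable selections $w$ of $\Gamma_t(0)$ with $\operatorname{ess\,sup}|w|/R<1$. Since $0\in\Gamma_t(0)$, measurable selection shows that the second condition in (3.2) is equivalent to $\int\langle p,w\rangle\le0$ for all $w\in\mathcal W$.

**Theorem 3.1.** *Assume (H1), and let $\ell$ be any majorant.*

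*(a) If $E$ is an essential polyhedral set, there are $\lambda_0\in\{0,1\}$ and an adjoint arc $p$, not both zero, with*
$$(p(0),-p(1))\in\lambda_0\partial^Lf([x_*])+N_E^L([x_*]). \tag{3.3}$$

*(b) If $E$ is convex, the same holds with $(\lambda_0,p(t))\ne0$ for every $t$.*

The proof needs families of trajectories that depend continuously on a parameter. Let $\mathrm{pr}$ be the nearest point map onto $\bar B(0,\varepsilon/2)$, and set
$$\hat\Gamma_t(x)=\Gamma_t(\mathrm{pr}\,x)\cup\{v:|v|\ge R(t)\}.$$
By (H1), this map has nonempty closed values and is globally $k(t)$-Lipschitz. The following is a variant of the continuous Filippov theorem [6].

**Proposition 3.1.** *Let $\theta\mapsto(\alpha_\theta,\omega_\theta)$ be any continuous map from $\Sigma$ to $\mathbb R^n\times L^1$, and let $0<\epsilon\le1$. There is a continuous map $\theta\mapsto x_\theta\in W^{1,1}$ with $x_\theta(0)=\alpha_\theta$ and, a.e.,*
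$$\dot x_\theta\in\hat\Gamma_t(x_\theta),\qquad|\dot x_\theta-\omega_\theta|\le d(\omega_\theta,\hat\Gamma_t(x_\theta))+\epsilon k. \tag{3.4}$$

**Proof.** We use the theorem [9, 3] that a lower semicontinuous map from $\Sigma$ to the nonempty closed decomposable subsets of $L^1$ has a continuous selection.

Let $y_\theta\in C([0,1];\mathbb R^n)$ and $v_\theta\in L^1$ depend continuously on $\theta$, and let $\epsilon'>0$. Consider the measurable selections $v$ of $\hat\Gamma_t(y_\theta)$ with
$$|v-v_\theta|<d(v_\theta,\hat\Gamma_t(y_\theta))+\epsilon'k\quad\text{a.e.}$$
They form a nonempty decomposable subset of $L^1$, which is lower semicontinuous in $\theta$. To check this, let $\theta^j\to\theta$, and pass to a subsequence along which $v_{\theta^j}$ converges a.e. with an integrable bound. Project $v$ onto $\hat\Gamma_t(y_{\theta^j})$, and use a projection of $v_{\theta^j}$ instead wherever the strict inequality fails. The resulting functions tend to $v$ by dominated convergence. Taking closures, we obtain a continuous selection satisfying the non-strict inequality.

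Condition (3.4) implies $|\dot x_\theta|\le2|\omega_\theta|+k|x_\theta|+k$. This gives an a priori bound $|x_\theta|\le c$ on every initial interval. Put $\epsilon'=\epsilon/7$. By uniform integrability, we can partition $[0,1]$ into intervals $J$ such that, for all $\theta$,
$$\int_Jk\le\tfrac14,\qquad\int_J\big(2|\omega_\theta|+(c+1)k\big)\le\epsilon'.$$

Suppose $x_\theta$ has been constructed up to the left endpoint $t'$ of $J$. Put $y^0\equiv x_\theta(t')$ and $y^j=y^0+\int_{t'}^tv^j$, where $v^j\in\hat\Gamma_t(y^{j-1})$ is selected continuously in $\theta$ so that
$$|v^1-\omega_\theta|\le d(\omega_\theta,\hat\Gamma_t(y^0))+\epsilon'k,\qquad|v^{j+1}-v^j|\le2^{2-j}\epsilon'k.$$
This is possible because, inductively, $|y^j-y^{j-1}|\le2^{1-j}\epsilon'$ on $J$. The iterates converge, uniformly in $\theta$, to a trajectory with $|x_\theta-y^0|\le2\epsilon'$ and $|\dot x_\theta-v^1|\le4\epsilon'k$. These bounds give (3.4) on $J$. ∎

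A *variation* is an element $\mathbf a=(\alpha,\xi,\eta,w)$ of $\mathbb R^n\times L^\infty\times L^\infty\times\mathcal W$. For variations $\mathbf a_i$ we write $L_i(t)=\ell_t(\xi_i(t),\eta_i(t))$. From now on $\alpha_\theta,\xi_\theta,\eta_\theta,w_\theta,L_\theta$ denote convex combinations.

**Proposition 3.2.** *Fix finitely many variations. For every small $\tau>0$ there are $y_\theta\in W^{1,1}$ and $g_\theta\in L^1$, continuous in $\theta\in\Sigma$, such that*
$$\Big|y_\theta(t)-\alpha_\theta-\int_0^t(\eta_\theta+w_\theta+g_\theta)\Big|\le1,\qquad|g_\theta|\le L_\theta+k|y_\theta-\xi_\theta|, \tag{3.5}$$
$$\tau[y_\theta]\in E\Longrightarrow f(\tau[y_\theta])\ge f(0). \tag{3.6}$$

**Proof.** Write $w_\theta=\sum_jc_j(\theta)w^j$ with finitely many generators $w^j$ of $\mathcal W$ and linear functions $c_j\ge0$. Divide $[0,1]$ into $N$ equal intervals. At the start of each, place consecutive subintervals of lengths $\tau c_j(\theta)/N$. Let $I_j$ be the union of the $j$th subintervals, and let $I=\bigcup_jI_j$. For fixed $\tau$, choose $N$ so large that
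$$\Big|\sum_j\int_0^t(\tau^{-1}1_{I_j}-c_j(\theta))w^j\Big|\le\tfrac12\qquad\forall t,\theta.$$
This is possible for continuous $w^j$, and in general by density in $L^1$.

Put $\omega_\theta=w^j$ on $I_j$ and $\omega_\theta=\tau\eta_\theta$ off $I$. Apply Proposition 3.1 with initial value $\tau\alpha_\theta$ and $\epsilon=\tau^2$, and set $y_\theta=x_\theta/\tau$.

Below, $c$ is independent of $\theta$, $\tau$ and $N$. We have $|I|+\|\omega_\theta\|_1\le c\tau$, so Gronwall's inequality gives $\|x_\theta\|_{W^{1,1}}\le c\tau$. By (3.4), $|\dot x_\theta-\omega_\theta|\le c\tau k$ on $I$ and $|\dot x_\theta|\le c\tau k$ off $I$. Since $R\ge\delta k$, it follows that $|\dot x_\theta|<R$ for small $\tau$. So $x_\theta$ is a trajectory of $\Gamma$, and optimality gives (3.6).

Define
$$m_\tau(t)=\max_\theta\big(\tau^{-1}d(\tau\eta_\theta,\hat\Gamma_t(\tau\xi_\theta))-\ell_t(\xi_\theta,\eta_\theta)\big)^+ .$$
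For fixed $t$, these functions of $\theta$ are Lipschitz uniformly in $\tau$. Hence $m_\tau\to0$ a.e. by (3.1). Since $m_\tau\le ck$, also $\|m_\tau\|_1\to0$.

Let $g_\theta$ be the projection of $(\dot x_\theta-\omega_\theta)/\tau$ onto the ball about $0$ of radius $L_\theta+k|y_\theta-\xi_\theta|$. By (3.4), the projection changes this function by at most $m_\tau+\tau k$ off $I$, and by at most $ck$ on $I$. The first expression in (3.5) is therefore at most
$$\tfrac12+c\tau+\|m_\tau\|_1+c\int_Ik,$$
which is less than $1$ for small $\tau$. ∎

For $e\in\mathbb R^{2n}$ define
$$V(e)=\inf\Big\{\int_0^1\ell_t(\xi,\dot\xi-w)\,dt:\ \xi\text{ Lipschitz},\ [\xi]=e,\ w\in\mathcal W\Big\},$$
$$f^-(e)=\liminf_{\tau\downarrow0}\frac{f(\tau e)-f(0)}\tau .$$
The function $V$ is finite, nonnegative and sublinear. The function $f^-$ is positively homogeneous and has the local Lipschitz constant $k_f$ of $f$. To a pair $(\xi,w)$ in the definition of $V$ we associate the variation $(\xi(0),\xi,\dot\xi-w,w)$.

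Let $T$ be the local cone of $E$ at $0$ in case (a), and let $T=\mathbb R_+E$ in case (b). In both cases $N^L_{\bar T}(0)=N_E^L(0)$.

**Proposition 3.3.** *Every $\zeta\in\partial V(0)$ equals $(-p(0),p(1))$ for an adjoint arc $p$. Moreover, if for some $M>0$*
$$f^-(e)\ge-MV(e)\qquad\forall e\in T, \tag{3.7}$$
*then some adjoint arc satisfies (3.3) with $\lambda_0=1$.*

**Proof.** The measurable selections $(q,p)$ of $\partial\ell_t(0,0)$ form a weakly compact convex subset of $L^1$, with support function $\int\ell_t$. By the minimax theorem, one of them satisfies
$$\langle\zeta,[\xi]\rangle\le\int_0^1\big(\langle q,\xi\rangle+\langle p,\dot\xi-w\rangle\big)\,dt$$
for all Lipschitz $\xi$ and all $w\in\mathcal W$. For $w=0$ this is an equality, by linearity. The du Bois-Reymond lemma then shows that $p$ is an arc, $\dot p=q$ and $\zeta=(-p(0),p(1))$. Taking $\xi=0$ completes (3.2).

If (3.7) holds, then $f^-+MV+M'd(\cdot,\bar T)\ge0$ everywhere for large $M'$. So $0$ is a Fréchet subgradient of the Lipschitz function $f+MV+M'd(\cdot,\bar T)$ at the origin. The limiting sum rule gives $0\in\partial^Lf(0)+M\partial V(0)+N_E^L(0)$, and the first assertion applies. ∎

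**Proof of Theorem 3.1(a).** We may suppose that no nonzero adjoint arc satisfies (3.3) with $\lambda_0=0$. We prove (3.7).

The set $P=\{V<1\}$ satisfies (2.4). Otherwise some nonzero $\nu\in N_T^L(0)$ has $\langle\nu,\cdot\rangle\ge-c$ on $P$, with $c>0$. Then $-\nu/c\in\partial V(0)$, and Proposition 3.3 produces an excluded arc.

Take finitely many linear forms that define the convex pieces of $T$. Their sign patterns divide $T$ into finitely many relatively open cones, which we call cells. The local cone of $T$ is constant on each cell. Suppose (3.7) fails for every $M$, and choose a cell $Z$ of least dimension on which it does so. By homogeneity there are $e^j\in Z$ with
$$V(e^j)<1,\qquad f^-(e^j)\to-\infty. \tag{3.8}$$

Each of the forms $\psi$ that is nonzero on $Z$ satisfies $|\psi(e^j)|\to\infty$. Otherwise Hoffman's error bound puts a subsequence at bounded distance from $\bar Z\cap\ker\psi$. This set is a union of cells of smaller dimension, on which (3.7) holds. As $V$ and $f^-$ are Lipschitz, that contradicts (3.8). Hence, on any fixed ball, $T-e^j$ agrees for large $j$ with the local cone $T_Z$ along $Z$.

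Apply Proposition 2.3 to $T_Z$, $P$ and $\rho=6\Lambda$. We obtain points $e_i\in P$ that do not depend on $j$. Put $\rho'=\rho+\max|e_i|$, and fix any $j$ such that $T-e^j$ and $T_Z$ agree on $\rho'\bar B$.

Since $V(e^j+e_i)<2$, there are pairs $(\xi_i,w_i)$ with $[\xi_i]=e^j+e_i$ whose variations have $\int L_i<2$. For these variations, (3.5) and Gronwall's inequality give $|y_\theta-\xi_\theta|\le3\Lambda$. Thus $\Psi(\theta)=[y_\theta]-e^j$ stays within $\rho$ of $e_\theta$, and so takes a value in $T_Z\cap\rho'\bar B$. For this $\theta$ we have $[y_\theta]\in T$, hence $\tau[y_\theta]\in E$ when $\tau$ is small. By (3.6), $f^-(e^j)\ge-k_f\rho'$ for all large $j$. This contradicts (3.8). ∎

**Proof of Theorem 3.1(b).** We may suppose that no nowhere vanishing adjoint arc satisfies (3.3) with $\lambda_0=0$. Again we prove (3.7).

Let $\mathcal B$ be the set of pairs $\beta=(A,b)$ of measurable matrix and vector functions with $\|A(t)\|\le k(t)$ and $|b(t)|\le1$. It is compact and metrizable in the weak topology of $L^1$. For a variation $\mathbf a$ and $e\in T$, solve
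$$\dot z=\eta+w+A(z-\xi)+\ell_t(\xi,\eta)b,\qquad z(0)=\alpha,$$
and put $Y_\beta(\mathbf a,e)=[z]-e$. This is positively homogeneous in $(\mathbf a,e)$. It is continuous in $\beta$, by the Arzelà–Ascoli theorem and uniqueness of solutions.

Given $\beta$ and $\zeta=(\zeta_0,\zeta_1)\ne0$, let $\dot p=-A^Tp$ and $p(1)=\zeta_1$. Then
$$\langle\zeta,Y_\beta(\mathbf a,e)\rangle=\langle\zeta_0+p(0),\alpha\rangle-\langle\zeta,e\rangle+\int_0^1\big(\langle\dot p,\xi\rangle+\langle p,\eta+w\rangle+\ell_t(\xi,\eta)\langle p,b\rangle\big)\,dt .$$
This is positive for some $(\mathbf a,e)$. Otherwise $(p(0),-p(1))=-\zeta\in N^L_E(0)$, and (3.2) holds with $M=\|p\|_\infty$. As a nonzero solution of a linear equation, $p$ never vanishes, which we have excluded.

Put $\rho=2(2+\|k\|_1)\Lambda$. By compactness in $(\beta,\zeta/|\zeta|)$ and scaling, there are finitely many $(\mathbf a_i,e_i)$, $i\ge1$, with
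$$\rho\bar B\subset\operatorname{co}\{Y_\beta(\mathbf a_i,e_i):i\ge1\}\qquad\forall\beta\in\mathcal B. \tag{3.9}$$

Let $e\in T$ with $V(e)<1$. Take a pair $(\xi_0,w_0)$ with $[\xi_0]=e$ whose variation $\mathbf a_0$ has $\int L_0<1$. Apply Proposition 3.2 to the variations $\mathbf a_0+\mathbf a_i$, and put $z_\theta=y_\theta-\xi_0$. With convex combinations now referring to the $\mathbf a_i$, $i\ge1$, we have
$$\Big|z_\theta(t)-\alpha_\theta-\int_0^t(\eta_\theta+w_\theta+g_\theta)\Big|\le1,\qquad|g_\theta|\le L_0+L_\theta+k|z_\theta-\xi_\theta|.$$
Define
$$s_\theta=\sqrt{1+|z_\theta-\xi_\theta|^2},\qquad b_\theta=\frac{g_\theta}{L_0+L_\theta+ks_\theta},\qquad A_\theta=\frac k{s_\theta}\,b_\theta(z_\theta-\xi_\theta)^T.$$
Then $\beta(\theta)=(A_\theta,b_\theta)\in\mathcal B$ is continuous in $\theta$, and
$$g_\theta=A_\theta(z_\theta-\xi_\theta)+L_\theta b_\theta+(L_0+k/s_\theta)b_\theta.$$
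The last term has $L^1$ norm at most $1+\|k\|_1$. By Gronwall's inequality, the continuous function
$$H(\theta)=[z_\theta]-e_\theta-\sum_i\theta_iY_{\beta(\theta)}(\mathbf a_i,e_i)$$
satisfies $|H|\le\rho$. By (3.9), the map
$$\theta\mapsto\Big\{\theta'\in\Sigma:\sum_i\theta_i'Y_{\beta(\theta)}(\mathbf a_i,e_i)=-H(\theta)\Big\}$$
has nonempty convex values, and its graph is closed. At a Kakutani fixed point, $[y_\theta]=e+e_\theta$. For small $\tau$ all the points $\tau(e+e_\theta)$ lie in $E$. So (3.6) gives $f^-(e)\ge-k_f\max|e_i|$, and (3.7) follows by homogeneity. ∎

## 4 Optimal control with a geometric constraint

We now turn to the problem of [13] in Mayer form:
$$(P_c)\qquad\min f([x])\quad\text{s.t.}\quad\dot x=\phi(t,x,u),\ \ \Phi(t,x,u)\in\Omega(t),\ \ u\in U(t)\ \text{ a.e.},\quad[x]\in E.$$
The maps $\phi,\Phi$ are measurable in $t$ and locally Lipschitz in $(x,u)$. The maps $U,\Omega$ are measurable with closed values, and $f,E$ are as in Section 3. Put
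$$M_t(y)=\{(x,u):u\in U(t),\ \Phi(t,x,u)+y\in\Omega(t)\},$$
$$\Gamma_t(x)=\{\phi(t,x,u):(x,u)\in M_t(0)\}.$$
Let $(x_*,u_*)$ be a $W^{1,1}$ local minimum of radius $R(\cdot)$, the radius referring to velocities as before. Besides (H1) we use:

**(H2)** For a.e. $t$, $M_t$ is calm at $(0,x_*(t),u_*(t))$. That is, for some $c$ and all small $y$, the points of $M_t(y)$ near $(x_*(t),u_*(t))$ lie within $c|y|$ of $M_t(0)$.

**(H3)** For a.e. $t$, $\phi(t,\cdot,\cdot)$ is differentiable at $(x_*(t),u_*(t))$.

A *multiplier* is a pair $(\lambda_0,p)$, with $\lambda_0\in\{0,1\}$ and $p$ an arc, that satisfies (3.3) and, a.e.,
$$(\dot p,0)\in\partial^C\langle-p,\phi\rangle+\{0\}\times N^C_{U(t)}(u_*)+\operatorname{co}\bigcup_{\lambda\in N^L_{\Omega(t)}(\Phi)}\partial^L\langle\lambda,\Phi\rangle, \tag{4.1}$$
$$\langle p,v-\dot x_*\rangle\le0\qquad\forall v\in\Gamma_t(x_*)\cap B(\dot x_*,R). \tag{4.2}$$
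The data are evaluated at $(t,x_*(t),u_*(t))$, and the subdifferentials are taken in $(x,u)$.

In this setting, [13, Theorem 4.1] asserts that (H1) and (H2) yield a multiplier with
$$(\lambda_0,p(t))\ne0\qquad\forall t\in[0,1]. \tag{4.3}$$
Closedness of the velocity sets is not listed there, but is used in the proof.

**Theorem 4.1.** *Assume (H1)–(H3). If $E$ is an essential polyhedral set, there is a nonzero multiplier. If $E$ is convex, there is a multiplier satisfying (4.3).*

**Proof.** By Filippov's lemma, every trajectory of $\Gamma$ is generated by a measurable control. So $x_*$ is a local minimum of radius $R$ for $(P_I)$. Translate so that $(x_*,u_*)\equiv0$.

Let $d_t$ be the distance function of $M_t(0)$, and let $d_t^\circ\ge0$ be its Clarke directional derivative at $0$. Put $\phi_t'=\nabla_{x,u}\phi(t,0,0)$, $K(t)=k(t)+\|\phi'_t\|$ and
$$\ell_t(\xi,\eta)=\inf_{z=(\xi',u)}\big\{k(t)|\xi-\xi'|+|\eta-\phi_t'z|+K(t)d_t^\circ(z)\big\}.$$
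This function is sublinear. It is measurable in $t$, since the infimum can be taken over rational $z$. Taking $z=0$ gives the second inequality in (3.1).

For the first, fix $z$ and let $z_\tau=(x_\tau,u_\tau)$ be a point of $M_t(0)$ nearest to $\tau z$. Then $|z_\tau-\tau z|\le\tau d_t^\circ(z)+o(\tau)$. For small $\tau$, (H1) and (H3) give
$$\begin{aligned}d(\tau\eta,\Gamma_t(\tau\xi))&\le k|\tau\xi-x_\tau|+|\tau\eta-\phi(t,z_\tau)|\\&\le\tau\big(k|\xi-\xi'|+|\eta-\phi_t'z|+Kd_t^\circ(z)\big)+o(\tau).\end{aligned}$$
Thus $\ell$ is a majorant, and Theorem 3.1 applies.

It remains to derive (4.1) from (3.2). For $z=(\xi,u)$ we have $\ell_t(\xi,\phi_t'z)\le Kd^\circ_t(z)$. Therefore
$$(\dot p,0)+(\phi_t')^Tp\in MK\,\partial^Cd_t(0)\subset\operatorname{co}N^L_{M_t(0)}(0).$$
Under (H2), the normal cone rule of [11], in the form used in [13, Section 4], states that
$$N^L_{M_t(0)}(0)\subset\{0\}\times N^L_{U(t)}(0)+\bigcup_{\lambda\in N^L_{\Omega(t)}(\Phi)}\partial^L\langle\lambda,\Phi\rangle .$$
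Since $-(\phi_t')^Tp\in\partial^C\langle-p,\phi\rangle$, inclusion (4.1) follows. ∎

**Corollary 4.1.** *Assume (H1)–(H3), and let $E$ be any polyhedral set. Then some $(\lambda_0,p)$ satisfies (4.1)–(4.3), together with (3.3) with $N_E^C$ in place of $N_E^L$.*

**Proof.** The Clarke tangent cone to $E$ at $[x_*]$ is closed, convex and contained in the local cone. Its polar is $N_E^C([x_*])$. Replacing $E$ by the translate of this cone to $[x_*]$ preserves local optimality, and Theorem 4.1 applies. ∎

The next example shows that the Clarke cone in Corollary 4.1 cannot be replaced by the limiting cone. In particular, [13, Theorem 4.1] is false.

**Example 4.1.** Take the state $x=(s,r,v,w)\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R^2$ and the control $(u_1,u_2)\in\mathbb R^2\times\mathbb R$. With $\kappa_r$ and $C_5$ from Example 2.1, consider
$$\begin{aligned}\min\quad&s(1)\\ \text{s.t.}\quad&\dot s=0,\quad\dot r=0,\quad\dot v=u_1,\quad\dot w=0,\\&(x,u)\in\Omega=\{u_1=2\kappa_r(w),\ ru_2=0\},\\&r(0)\ge s(0)^2,\quad v(0)=0,\quad(r,v,w)(1)\in C_5.\end{aligned}$$
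The dynamics are linear, $\Phi$ is the identity and $\Omega$ is polyhedral. The map $M(y)=\Omega-y$ is calm everywhere, and $\Gamma(x)=\{(0,0,2\kappa_r(w),0)\}$ is globally Lipschitz. So (H1)–(H3) hold with $R\equiv+\infty$.

Every feasible arc has $v(1)=2\kappa_r(w)$. By (2.3), $r=0$, and hence $s=0$. Thus $x_*\equiv0$, $u_*\equiv(0,1)$ is a global minimum.

Near $(x_*,u_*)$, the set $\Omega$ is the subspace $\{r=0,\ u_1=0\}$. By (4.1), the components $p_s,p_v,p_w$ are constant. Transversality at $0$ gives $p_s=0$ and $p_w=0$. Transversality at $1$ then gives $\lambda_0=0$ and $-(p_r(1),p_v,0)\in N^L_{C_5}(0)$. Since $(r,v,w)\mapsto(r,v)$ is a regular projection, $p(1)=0$. So no multiplier satisfies (4.3).

In this example every state with $r\ne0$ requires $u_2=0$. The velocities at such states converge to $\dot x_*$ as $x\to0$, while the controls stay away from $u_*$.

## 5 Optimal control with one equality constraint

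Example 4.1 still has degenerate multipliers, in which only $p_r$ is nonzero. We now remove these as well, and do so for every polyhedral set that is not essential.

**Theorem 5.1.** *Let $C\subset\mathbb R^q$ be polyhedral and not essential. There is a problem $(P_c)$ with a strong local minimum satisfying (H1)–(H3), with $R\equiv+\infty$ and constant $k$, such that:*

*(i) the cost is linear, $U$ is a compact rectangle, and the velocity sets are compact and convex;*

*(ii) the mixed constraint is one scalar equation, polynomial in $(x,u)$ and measurable in $t$;*

*(iii) $E$ is, up to a translation, the product of $C$ and a subspace;*

*(iv) conditions (3.3) and (4.1) force $\lambda_0=0$ and $p\equiv0$.*

**Proof.** Translate $C$ so that its local cone $T$ at $0$ has an inessential regular projection $\pi$. Let $h$ and $l$ be as in Definition 2.1, and put $\hat T=T\times\mathbb R^l$ and $\Pi=\pi\times\mathrm{id}$.

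By (2.1), $|\Pi z|\to\infty$ as $|z|\to\infty$ in $\hat T$. Extend the bounded map $h-\Pi$ continuously to $\mathbb R^{q+l}$, cut it off outside a large ball, and mollify it. This gives a smooth compactly supported $\sigma$ and a number $\gamma>0$ with $|\Pi z+\sigma(z)|\ge\gamma$ on $\hat T$. Put $\sigma_r(z)=r\sigma(z/r)$ for $r>0$, and $\sigma_0=0$. This map is Lipschitz in $(r,z)$, and
$$|\sigma_r|\le r\|\sigma\|_\infty,\qquad|\Pi z+\sigma_r(z)|\ge\gamma r\quad\forall z\in\hat T. \tag{5.1}$$

Next we need a function that Lipschitz arcs cannot follow. If $t$ has binary digits $t_1,t_2,\dots$, put $\chi(t)=\sum_{i\ge1}2^{-i}t_{2i}$. We claim that, for $0<|s|\le1$ and every $1$-Lipschitz $y:[0,1]\to\mathbb R$,
$$\operatorname{meas}\{t:|y(t)-\chi(t)s^2|<s^6\}\le6|s|. \tag{5.2}$$
Choose $j\ge0$ with $|s|^3/2<2^{-j}\le|s|^3$. On each dyadic interval of length $4^{-j}$, the function $\chi s^2$ is uniformly distributed over an interval of length $s^22^{-j}$. There the inequality in (5.2) confines it to an interval of length at most $2s^6+4^{-j}\le3s^6$. The ratio of the two lengths is at most $6|s|$, which proves (5.2).

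Take the state $x=(s,y,z,v)\in\mathbb R\times\mathbb R\times\mathbb R^{q+l}\times\mathbb R^{a+l}$, and set
$$r(t,x)=\min\{s^6,|y-\chi(t)s^2|\},\qquad g(t,x)=\sigma_{r(t,x)}(z).$$
Consider
$$\begin{aligned}\min\quad&s(1)\\ \text{s.t.}\quad&\dot s=0,\quad\dot y=u_1,\quad\dot z=0,\quad\dot v=\Pi z+(1-u_2)g(t,x),\\&u_2\,(y-\chi(t)s^2)=0,\qquad(u_1,u_2)\in[-1,1]\times[0,2],\\&v(0)=v(1)=0,\qquad z(1)\in C\times\mathbb R^l,\end{aligned}$$
and the process $x_*\equiv0$, $u_*\equiv(0,1)$.

*Hypotheses.* The mixed constraint implies $u_2g=0$, so
$$\Gamma_t(x)=\{0\}\times[-1,1]\times\{0\}\times\{\Pi z+g(t,x)\}.$$
This map is Lipschitz near $0$, uniformly in $t$, which gives (H1). The constraint function has a nonzero gradient at $(x_*,u_*)$, and $u_*$ is interior to $U$. So $M_t$ is pseudo-Lipschitz there, which gives (H2). The term $(1-u_2)g$ is a product of two locally Lipschitz functions that vanish at $(x_*,u_*)$. It is therefore strictly differentiable there with derivative zero, which gives (H3).

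*Optimality.* Let $x$ be feasible and uniformly close to $0$, with $s\ne0$. Then $z\in\hat T$ and $\Pi z+\int_0^1g\,dt=0$. By (5.2), $g=\sigma_{s^6}(z)$ outside a set of measure at most $6|s|$. Now (5.1) yields
$$\gamma s^6\le\Big|\sigma_{s^6}(z)-\int_0^1g\,dt\Big|\le12|s|^7\|\sigma\|_\infty .$$
This is false for small $s\neq0$. Hence all feasible arcs near $x_*$ have cost zero.

*Multipliers.* The $u_1$ component of (4.1) gives $p_y\equiv0$. The $s$, $v$ and $z$ components give
$$\dot p_s=0,\qquad\dot p_v=0,\qquad\dot p_z=-\Pi^Tp_v.$$
By (3.3), $p_s(0)=0$ and $-p_s(1)=\lambda_0$, so $p_s\equiv0$ and $\lambda_0=0$. Also $p_z(0)=0$, so
$$\Pi^Tp_v=-p_z(1)\in N_T^L(0)\times\{0\}.$$
By (2.1), $p_v=0$, and then $p_z\equiv0$. ∎

We can now state the exact criterion.

**Theorem 5.2.** *For a polyhedral set $C\subset\mathbb R^q$, the following are equivalent.*

*(a) $C$ is essential.*

*(b) In every problem $(P_c)$ whose endpoint set is affinely isomorphic to $C\times D$ for some convex polyhedron $D$, every $W^{1,1}$ local minimum of radius $R(\cdot)$ that satisfies (H1)–(H3) has a nonzero multiplier.*

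*Both statements hold whenever $q\le4$. Both fail for $C_5\subset\mathbb R^5$.*

**Proof.** Proposition 2.2(a) and Theorem 4.1 show that (a) implies (b). Theorem 5.1 gives the converse. The last assertions are Proposition 2.1 and Example 2.1. ∎

## 6 Conclusions

Pseudo-Lipschitz continuity of the velocity sets cannot in general take the place of the WBCQ. For closed velocity sets and dynamics differentiable along the optimal process, it can do so when the endpoint set is convex. Among polyhedral targets it guarantees a nonzero multiplier exactly for the essential ones, and the first failure occurs in dimension five. Both of our control examples violate the WBCQ, so they do not contradict the statements in [13, 14] that assume it.

Two questions are not settled here. For nonconvex essential sets we obtain a nonzero multiplier, and we do not know when it can be chosen to satisfy (4.3). We also have not proved Theorem 4.1 without (H3).
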